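# On Space Complexity and Sketching of Mutual Information Estimates on Dynamic Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearest-neighbor estimators are a standard way to measure the Mutual Information (MI) of continuous data. Existing data structures that maintain their values under insertions and deletions store every point. We determine how much memory is necessary. We consider at most $N$ distinct points with $b$-bit integer coordinates in fixed dimension, a fixed number of neighbors, and a non-adaptive stream. The estimate on the full data set must be returned within additive error $\varepsilon\ge 1/N$ with probability $2/3$. Up to factors polynomial in $b$, the first estimator of Kraskov, Stögbauer and Grassberger needs $\min\{N,\varepsilon^{-2}\}$ bits. So does the Kozachenko–Leonenko based estimator 3KL, on data without repeated marginal values. The second estimator of Kraskov et al. needs $\min\{N,\sqrt N/\varepsilon\}$ bits, which is exponentially more for constant $\varepsilon$ and $b=\Theta(\log N)$. The upper bounds are linear sketches that can be merged and have update time polynomial in $b$. The matching lower bounds are unconditional. They hold for large $N$, $\varepsilon$ below a constant and $b\ge3\log_2N$, already in the plane and without deletions.

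## 1 INTRODUCTION

**Motivation.** Vollmer, Rutter and Böhm [21] showed how to maintain nearest-neighbor estimates of MI while points are inserted and deleted. Their data structures use at least linear space, which a long stream does not permit. They point to three gaps in the literature. Small-space entropy sketches are limited to discrete data. No competitive MI estimator is known to be computable by aggregating summaries. Finally, the available approximations have no error bounds.

Subsampling does not close these gaps. For points in general position on the line $y=x$, the estimators of Kraskov, Stögbauer and Grassberger (KSG) [17] return $\ln n$ plus a constant, up to $o(1)$. Their value on a subsample of size $s$ is therefore off by about $\ln(n/s)$. More generally, these estimators need a number of samples exponential in the MI they are to detect [7]. We ask whether those samples must also be *stored*.

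**Challenges.** A KSG estimate is an average with one term per point. A term depends on the nearest neighbors of the point, and on the number of points in a slab whose width these neighbors determine. Neighbors and slab members may arrive long before the point itself. Moreover, a slab member can be arbitrarily far away in the other attribute. A sketch must decide whether to keep a point without knowing which of these roles it will play.

**Our Contributions.** Kraskov et al. define two estimators, which we call KSG-1 and KSG-2. The one studied in [21] is KSG-2. Under the conditions in the abstract, we prove the following bounds. The notation $\tilde O,\tilde\Theta$ hides factors polynomial in $b$.

| Estimator | Space in bits | Update time |
|---|---|---|
| 3KL | $\tilde\Theta(\min\{N,\varepsilon^{-2}\})$ | $\tilde O(1)$ |
| KSG-1 | $\tilde\Theta(\min\{N,\varepsilon^{-2}\})$ | $\tilde O(1)$ |
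| KSG-2 | $\tilde\Theta(\min\{N,\sqrt N/\varepsilon\})$ | $\tilde O(1)$ |

*Lower bounds.* Section 4 proves the lower bounds in the table. It also shows that the space for KSG-1 cannot be polynomial in the dimension, $b$ and $1/\varepsilon$ together.

*Sketches of polylogarithmic size.* Section 5 presents linear sketches for 3KL and KSG-1. They need no assumption on the distribution of the data. To our knowledge, they are the first sublinear-space summaries that approximate these estimates with a guarantee. The construction also covers conditional MI.

*A near-optimal sketch for KSG-2.* Section 6 matches the square-root lower bound. It also gives a smaller sketch for data on which the marginal counts of the two KSG estimators are comparable on average.

## 2 FUNDAMENTALS

**Data.** Let $P\subseteq\{0,\dots,\Delta-1\}^d$ be a set of $n>k$ points, where $\Delta=2^b$. The coordinates are split into two non-empty groups $X$ and $Y$. For a set $J$ of coordinates, let $\|p-q\|_J=\max_{i\in J}|p_i-q_i|$. We omit $J$ if it contains all coordinates. Nearest neighbors refer to $\|\cdot\|$, with ties broken lexicographically. Let $r(p)$ be the distance from $p$ to its $k$-th nearest neighbor. Except in Theorem 4.3, both $k$ and $d$ are constants.

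**Nearest-Neighbor based Estimation.** Let $\delta_J(p)$ be the largest value of $\|q-p\|_J$ among the $k$ nearest neighbors $q$ of $p$. The two kinds of *marginal count* are
$$C^1_J(p)=|\{q\in P\setminus\{p\}:\|q-p\|_J<r(p)\}|,$$
$$C^2_J(p)=|\{q\in P\setminus\{p\}:\|q-p\|_J\le\delta_J(p)\}|.$$
With the digamma function $\psi$, the estimators of [17] are
$$\hat I_1=\psi(n)+\psi(k)-\frac1n\sum_{p\in P}\big[\psi(C^1_X(p)+1)+\psi(C^1_Y(p)+1)\big],$$
$$\hat I_2=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_{p\in P}\big[\psi(C^2_X(p))+\psi(C^2_Y(p))\big].$$
We use the identity $\psi(c+1)=H_c-\gamma$, where $H_c=\sum_{i=1}^c1/i$ and $\gamma$ is Euler's constant.

For the 3KL [16, 21], we require that the points have distinct projections to $X$ and distinct projections to $Y$. Let $r_X(p)$ and $r_Y(p)$ be the $k$-th nearest-neighbor distances in these projections. Then
$$\hat I_{3KL}=\psi(n)-\psi(k)+\frac1n\sum_{p\in P}\big[|X|\ln r_X(p)+|Y|\ln r_Y(p)-d\ln r(p)\big].$$

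**Sketches.** A *linear sketch* is a randomly chosen linear function of the indicator vector of $P$. If the same random seed is used, the sketch of a disjoint union is the sum of the sketches of its parts. Our upper bounds include the space for the seed. Our lower bounds hold even if random bits are free.

## 3 RELATED WORK

**Dynamic Estimation.** The data structures of [21] are exact. They update the bivariate 3KL in $O(\log n\log\log n)$ time and the bivariate KSG-2 in $O(n)$ time. MISE [15] and the sliding-window method of Boidol and Hapfelmeier [2] are approximations, for which [21] notes the lack of error bounds. The iterative estimator of Vollmer and Böhm [20] has error bounds but needs access to the whole data set. The entropy and MI of discrete data have small sketches [11, 12]. On continuous data these require binning, and so compute a different statistic.

**Geometric Streams.** Frahling, Indyk and Sohler [5] sample grid cells together with their surroundings to approximate the weight of a minimum spanning tree. Section 5.1 is an adaptation of this idea. Estimating the size of a set from its smallest hash value is classical [4]. Our variance bound uses a cone argument in the manner of Stone [18]. Gorle and Weissman [10] use a related packing bound to control the sampling variance of KSG-1. The new part of our sketch is the coordinated sampling of cells, slabs and slab members, together with its analysis.

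**Communication Complexity.** The square-root bound rests on the hidden matching problem [1, 8], a standard source of streaming lower bounds [19]. Kapralov et al. [14] analyze it with a small noise rate. We need a noise rate close to $1/2$. Our Claim 1 obtains this case by following the Fourier argument of Gavinsky et al. [8] and tracking the noise.

## 4 LOWER BOUNDS

We study the following problem for each of the three estimators.

**Problem 1 (Streaming Estimation).** *Given are $N\le\Delta^d$ and $\varepsilon\in[1/N,1)$. A stream, fixed independently of the algorithm's random bits, inserts absent points and deletes present points. It ends with a set $P$ where $k<|P|\le N$. After one pass, output the estimate on $P$ within additive error $\varepsilon$, with probability at least $2/3$.*

In the next three theorems, $N\ge N_0$, $\varepsilon\le\varepsilon_0$ and $\Delta\ge N^3$. The constants $N_0$ and $\varepsilon_0>0$ depend only on $k$. All three hold for streams without deletions.

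**Theorem 4.1.** *For every $d\ge2$, Streaming Estimation of 3KL or KSG-1 requires $\Omega(\min\{N,\varepsilon^{-2}\})$ bits.*

*Proof.* See Appendix A.1. □

KSG-2 is harder because $\delta_X(p)$ can be much smaller than $r(p)$. The term of $p$ may then depend on two unrelated events. The first is whether a point at about the same height is closer to $p$ than the neighbors that make its slab thin. The second is whether distant points lie in that thin slab. If $p$ arrives last, the algorithm cannot know which pairs of events will matter.

**Theorem 4.2.** *For every $d\ge2$, Streaming Estimation of KSG-2 requires $\Omega(\min\{N,\sqrt N/\varepsilon\})$ bits. This holds even if no coordinate value is repeated within any coordinate.*

*Proof.* See Appendix A.2. □

The same obstacle affects KSG-1 in logarithmic dimension. The dependence of our sketches on $d$ therefore cannot be made polynomial.

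**Theorem 4.3.** *There is a constant $c$ such that, if $|X|\ge c\log N$, Streaming Estimation of KSG-1 requires $\Omega(\min\{N,\sqrt N/\varepsilon\})$ bits.*

*Proof.* See Appendix A.3. □

## 5 SKETCHING MUTUAL INFORMATION ON DYNAMIC DATA

Each of our sketches has two parts. A *filter* decides from hash values alone whether a point is *kept*. A *table* stores the kept points.

**The table.** A table of capacity $s$ has $\lceil\log_2(100s)\rceil$ rows of $2s$ buckets, as in [9]. Each row assigns points to buckets with its own pairwise independent hash function. A bucket stores the number of its kept points and their coordinate-wise sum. This is a linear sketch with $\tilde O(s)$ bits and update time $\tilde O(1)$.

A bucket with count 1 reveals its point. If at most $s$ points are kept at the end, each is alone in a given row with probability at least $1/2$. Hence the set $P'\subseteq P$ of kept points is recovered with probability at least $0.99$.

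We maintain $n$ and run one copy of the sketch for each power of two $\nu<2N$. A query uses the copy with $\nu/2<n\le\nu$. Each copy has a sampling rate $\rho$, which is a power of two. Whenever our formulas give $\rho\ge1$, the copy keeps all points and evaluates the estimator directly. No table needs capacity above $\nu$.

### 5.1 Sketching 3KL Estimates

A *cell of scale* $j\in\{0,\dots,b\}$ is a product of $d$ intervals of the form $[i2^j,(i+1)2^j)$. It is *near* a point $q$ if each of its $d$ indices $i$ differs by at most 2 from that of the scale-$j$ cell containing $q$. At most $5^d(b+1)$ cells are near any point. Let $Q(p)$ be the cell of scale $\lfloor\log_2r(p)\rfloor$ that contains $p$.

**Lemma 5.1.** *Let $p\in P$.*

1. *$Q(p)$ contains at most $k$ points of $P$.*
2. *$Q(p)$ is near every $q$ with $\|q-p\|\le r(p)$.*
3. *Let $p\in P'\subseteq P$ with $|P'|>k$, and let $Q'(p)$ be the cell of $p$ computed in $P'$. Suppose that $P'$ contains every point of $P$ to which $Q'(p)$ is near. Then $p$ has the same $k$ nearest neighbors in $P'$ and in $P$.*

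*Proof.* If $j$ is the scale of $Q(p)$, then $2^j\le r(p)<2^{j+1}$. All points of $Q(p)$ are at distance less than $r(p)$ from $p$, which gives (1). The upper bound on $r(p)$ gives (2). For (3), let $r'$ be the $k$-th neighbor distance in $P'$. By (2), applied to $P'$, every point of $P$ within distance $r'$ of $p$ lies in $P'$. □

The filter makes each cell *active* with probability $\rho$, pairwise independently. It keeps $q$ if an active cell is near $q$. By parts (2) and (3), we can identify from $P'$ exactly those $p$ whose cell $Q(p)$ is active, and compute their radii. The quantity
$$\frac1{\rho n}\sum_{p\,:\,Q(p)\text{ active}}\ln r(p)$$
is an unbiased estimate of the mean of $\ln r(p)$. By part (1), its variance is at most $kb^2/(\rho n)$.

Take $\rho=\Theta(b^2/(\varepsilon^2\nu))$ with a large constant. The expected number of kept points is at most $5^d(b+1)\rho n=\tilde O(\varepsilon^{-2})$, and we use 100 times this bound as the capacity. The inequalities of Chebyshev and Markov give error at most $\varepsilon/(2d)$ with probability $0.9$. Range trees on $P'$ find the neighbors in $\tilde O(|P'|)$ total time. Applying this sketch to $P$ and to its two projections proves the following.

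**Theorem 5.2.** *A linear sketch solves Streaming Estimation of 3KL with update time $\tilde O(1)$, and with space and query time $\tilde O(\min\{N,\varepsilon^{-2}\})$.*

### 5.2 Sketching KSG Estimates

Fix a set $J$ of coordinates. We treat both KSG estimators at once by defining a width $\delta(p)$ and a set $W(p)$ of *witnesses*. The *slab* of $p$ is $\{q\in P:\|q-p\|_J\le\delta(p)\}$.

* For KSG-1, $\delta(p)=r(p)-1$, and $W(p)$ is the slab without $p$. Thus $|W(p)|=C^1_J(p)$.
* For KSG-2, $\delta(p)=\delta_J(p)$, and $W(p)$ is the slab without $p$ and its nearest neighbor. Thus $|W(p)|=C^2_J(p)-1$.

In both cases it suffices to approximate
$$L_J=\frac1n\sum_{p\in P}H_{|W(p)|}$$
for $J=X$ and $J=Y$.

**Overview.** We do not count witnesses. Instead, we use
$$H_c=\int_0^1\frac{1-(1-u)^c}{u}\,du.\tag{1}$$
Here $(1-u)^c$ is the probability that a sample of rate $u$ misses all $c$ witnesses. This event is unlikely for slabs with many more than $1/u$ points, so such slabs add little variance. We can therefore sample slabs at a rate of about $\rho/u$, and points inside them at a rate of about $u$. Every point is then kept with probability roughly $\rho$.

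**Strips.** A *strip of scale* $j$ is defined like a cell, but constrains only the coordinates in $J$. The same applies to being *near*. The sketch has two modes, which assign a strip $S(p)\ni p$ to each point.

* In *coupled mode*, $S(p)$ has the same scale as $Q(p)$.
* In *independent mode*, $S(p)$ has scale $\lfloor\log_2(\delta(p)+1)\rfloor$.

In both modes, $S(p)$ is near every witness of $p$. The variance will depend on
$$\kappa=\frac1n\sum_{p\in P}\frac{|S(p)\cap P|}{|W(p)|+1}.$$
In independent mode, $S(p)\cap P$ is contained in the slab of $p$, so $\kappa\le2$. In coupled mode, $|S(p)\cap P|\le C^1_J(p)+1$. For KSG-1 this gives $\kappa\le1$.

**The filter.** Let $M$ be the least power of two with $M\ge10\nu/\varepsilon$, and let $1/M\le\rho<1$. We use hash values that are uniform in $\{0,\dots,M-1\}$: $A(Q)$ and $V(Q)$ for each cell, $B(S)$ for each strip, and $U(q)$ for each point. A *level* is a power of two $T$ with $1\le T\le M$. It has the parameters
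$$w=\max\{\rho,T/M\},\qquad\sigma=\rho/w,\qquad R=wM/T,$$
$$\alpha=\begin{cases}w&\text{in coupled mode,}\\ \rho&\text{in independent mode.}\end{cases}$$
At this level, a cell $Q$ is *active* if $A(Q)<\alpha M$, and a strip $S$ is *active* if $B(S)<\sigma M$. The filter keeps $q$ if one of the following holds at some level.

* **(R1)** An active cell is near $q$. In coupled mode, we also require that the strip of the same scale containing this cell is active.
* **(R2)** An active strip is near $q$, and $U(q)<wM$.

Each choice of a level and a near cell or strip triggers its rule with probability $\rho$. Therefore
$$\mathbb E|P'|\le2\cdot5^d(b+1)(1+\log_2M)\,\rho n.\tag{2}$$
An update evaluates the filter and, if the point is kept, changes the table.

**The query.** For $t\in\{1,\dots,M\}$, use the level $T$ with $T/2<t\le T$. Call $p$ *selected* if both $Q(p)$ and $S(p)$ are active at this level. The *test interval* of $p$ consists of the $t$ consecutive integers starting at $T\cdot(V(Q(p))\bmod R)$. It is contained in $[0,wM)$. Let $E_p=1$ if no witness $q$ of $p$ has $U(q)$ in this interval, and $E_p=0$ otherwise. The output is $\hat L_J$, where
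$$Z_t=\frac1{\alpha\sigma}\sum_{p\text{ selected}}E_p,\qquad\hat L_J=H_M-\frac1n\sum_{t=1}^M\frac{Z_t}t.$$

**Lemma 5.3.** *The value $\hat L_J$ can be computed from $P'$ and the hash functions, within error $\varepsilon/10$, in time $\tilde O(1+|P'|)$.*

*Proof.* See Appendix A.4. □

**Lemma 5.4.** *Let all hash values be independent, and let $u=t/M$. Then $\mathbb EZ_t=\sum_p(1-u)^{|W(p)|}$ and*
$$\operatorname{Var}Z_t\le n\left(\frac k{\alpha\sigma}+\frac{2\kappa+18\cdot4^d}\rho\right).$$

*Proof.* See Appendix A.5. □

**Theorem 5.5.** *There are linear sketches with update time $\tilde O(1)$ that return $L_J$ within error $\varepsilon$ with probability at least $0.9$. Their space and query time are*

1. *$\tilde O(\min\{N,\bar\kappa/\varepsilon^2\})$ in coupled mode, if a bound $\bar\kappa\ge\max\{1,\kappa\}$ is given in advance;*
2. *$\tilde O(\min\{N,\sqrt N/\varepsilon\})$ in independent mode.*

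*Proof.* See Appendix A.6. □

For KSG-1 we use coupled mode with $\bar\kappa=1$, for $J=X$ and $J=Y$, each with error $\varepsilon/2$.

**Corollary 5.6.** *A linear sketch solves Streaming Estimation of KSG-1 with update time $\tilde O(1)$, and with space and query time $\tilde O(\min\{N,\varepsilon^{-2}\})$.*

The conditional MI estimator of Frenzel and Pompe [6] is a constant plus a signed sum of three terms $L_J$ of the KSG-1 type. It therefore has a sketch with the same bounds.

## 6 SKETCHES FOR KSG-2

### 6.1 Arbitrary Data

For KSG-2, the strips of coupled mode can contain far more points than the slabs. Independent mode uses strips of the right width. Its cost is that a neighbor of $p$ cannot tell which strip $p$ will use, so cells must be sampled independently of strips. A point may then be selected with probability only $\rho^2$. Theorem 4.2 shows that this cost is unavoidable.

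**Corollary 6.1.** *A linear sketch solves Streaming Estimation of KSG-2 with update time $\tilde O(1)$, and with space and query time $\tilde O(\min\{N,\sqrt N/\varepsilon\})$.*

*Proof.* Apply Theorem 5.5(2) to $X$ and $Y$ with error $\varepsilon/2$. □

Together with Section 4, this completes the table in Section 1.

### 6.2 Data with Comparable Marginal Counts

The hard instances have many very thin slabs. If these are rare, coupled mode also works for KSG-2.

**Corollary 6.2.** *Suppose that a number $\bar\kappa\ge1$ is given and that the final set satisfies*
$$\frac1n\sum_{p\in P}\frac{C^1_J(p)+1}{C^2_J(p)}\le\bar\kappa\qquad\text{for }J\in\{X,Y\}.$$
*Then space and query time in Corollary 6.1 can be replaced by $\tilde O(\min\{N,\bar\kappa/\varepsilon^2\})$.*

*Proof.* In coupled mode, the left side is at least $\kappa$. Apply Theorem 5.5(1). □

## 7 DISCUSSION

**Aggregation.** Because the sketches are linear, summaries of disjoint parts of a data set can be added. On a stream of distinct points, the difference of two stored snapshots is the sketch of the interval between them. The median of $O(\log(1/\beta))$ independent copies has failure probability at most $\beta$, which allows many queries.

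**Sliding Windows.** Consider a window of the last $N$ points, all distinct, where expirations are not announced. The filter treats each point on its own. We can therefore replace the table by a queue of kept points with arrival times, using only the copy for $n=N$. The accuracy is unchanged, and the space bounds hold in expectation at every time.

**Scope.** Our guarantees are relative to the estimate on the full data set. The statistical error of that estimate is additional. We have not optimized the factors polynomial in $b$, and we report no experiments.

## 8 CONCLUSIONS

We have determined the streaming space complexity of three nearest-neighbor MI estimators in fixed dimension, up to factors polynomial in the coordinate length. For constant error, 3KL and KSG-1 have mergeable summaries of polylogarithmic size. KSG-2 needs space of order $\sqrt N$ in the worst case. Although the two KSG estimators are often treated as interchangeable, only the first can be approximated on arbitrary streams in polylogarithmic space.

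**Future Work.** Our sketches do not address the time needed for exact updates, which [21] also asks about. It remains to find the best dependence on $b$, and to handle streams that adapt to earlier answers.

## A FORMAL PROOFS

In A.1 to A.3, let $K=k+1$. Alice feeds her points to the streaming algorithm and sends its memory to Bob, who inserts his points and queries it. A planar construction extends to larger $d$ by repeating coordinates.

### A.1 Proof of Theorem 4.1

In the Gap-Hamming problem, Alice and Bob hold $a,a'\in\{0,1\}^m$. They must decide whether their Hamming distance is at most $m/2-\sqrt m$ or more than $m/2+\sqrt m$. Any public-coin protocol with error at most $1/3$ needs $\Omega(m)$ bits [3].

Let $0\le i<m$. For each $i$ with $a_i=1$, Alice inserts the cluster
$$(8Ki+2h,\ 8Ki+2h),\qquad0\le h\le k.$$
For each $i$ with $a'_i=1$, Bob inserts the cluster
$$(8Ki+2h+1,\ 8K(m+i)+2h),\qquad0\le h\le k.$$
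The $k$ nearest neighbors of a point are the rest of its cluster, so $2\le r(p)\le2k$. Different clusters affect each other's terms only through $X$, and only if they have the same index $i$.

If both clusters of index $i$ are present, each of their counts $C^1_X$ strictly increases. Each of their distances $r_X$ weakly decreases, and the one for Alice's point with $h=0$ drops from $2k$ to $k$. For either estimator we obtain
$$n\hat I=n\beta_n+\lambda(|a|+|a'|)-\mu\langle a,a'\rangle.$$
Here $\beta_n=\psi(n)\pm\psi(k)$, while $\lambda$ and $\mu$ do not depend on $a,a',m$. Moreover, $\mu$ is at least a positive constant that depends only on $k$.

Alice also sends $|a|$, using $O(\log m)$ bits. If $P$ is empty, Bob knows the answer. Otherwise, since $n\le2Km$, he learns the Hamming distance within $4K\varepsilon m/\mu$. Choose $m=\Theta(\min\{N,\varepsilon^{-2}\})$ such that $2Km\le N$ and this error is below $\sqrt m$. The memory then has $\Omega(m)$ bits. □

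### A.2 Proof of Theorem 4.2

Alice receives uniform strings $a,a'\in\{0,1\}^m$. Bob receives a uniform permutation $\pi$ and the string $z$ with
$$z_i=a_i\oplus a'_{\pi(i)}\oplus e_i.$$
The bits $e_i$ are independent of each other and of $a,a',\pi$. Their mean is $1/2$ in Case 0 and $(1-\eta)/2$ in Case 1, where $0<\eta\le1/2$.

**Claim 1.** *If Alice sends $c\le\sqrt m/(40\eta)-7$ bits, then Bob's acceptance probabilities in the two cases differ by less than $0.06$.*

*Subproof.* Fix the random bits of the protocol and let $s=c+7$. Each message corresponds to a set $\mathcal A\subseteq\{0,1\}^{2m}$ of inputs. Except with probability $2^{-7}$, this set has density at least $2^{-s}$. Fix such a set.

For a set $F$ of positions, let $f(F)$ be the mean of $(-1)^{\sum_{i\in F}x_i}$ over $x\in\mathcal A$. Let $\omega_\ell=\sum_{|F|=\ell}f(F)^2$. Parseval's identity gives $\sum_\ell\omega_\ell\le2^s$. The inequality of Kahn, Kalai and Linial ([13]; see [8, Lemmas 4 and 6]) gives
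$$\sum_\ell\theta^\ell\omega_\ell\le2^{2\theta s}\qquad(0\le\theta\le1).$$
Taking $\theta=\ell/s$ yields $\omega_{2\ell}\le(2s/\ell)^{2\ell}$ for $1\le\ell\le s$.

Condition on $\mathcal A$ and $\pi$. In Case 0, $z$ is uniform. In Case 1, the mean of $(-1)^{\sum_{i\in F}z_i}$ is $\eta^{|F|}f(F\sqcup\pi(F))$, where the two parts index $a$ and $a'$. The chi-squared divergence from the uniform distribution is the sum of the squares of these means over $F\ne\emptyset$.

If $|F|=\ell$, then $\pi(F)$ is uniform among $\binom m\ell\ge(m/\ell)^\ell$ sets. Hence
$$\mathbb E_\pi\chi^2\le\sum_{\ell=1}^m\Big(\frac{\eta^2\ell}m\Big)^\ell\omega_{2\ell}\le\sum_{\ell=1}^s\Big(\frac{4\eta^2s^2}{m\ell}\Big)^\ell+4^{-s}2^s\le\frac1{399}+\frac1{128}.$$
The expected total variation distance is at most $\frac12\sqrt{\mathbb E_\pi\chi^2}<0.051$. Adding $2^{-7}$ proves the claim. ■

**Claim 2.** *Suppose that the players can build a set of $n=c_km$ points with $n\hat I=\lambda-\mu|e|$. Let $c_k,\mu>0$ depend only on $k$, and let $\lambda$ depend only on $k$ and $m$. Then, for large $m$ and small $\varepsilon$, estimating $\hat I$ requires $\Omega(\min\{m,\sqrt m/\varepsilon\})$ bits.*

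*Subproof.* Set $\eta=\max\{20/\sqrt m,\ 9c_k\varepsilon/\mu\}$, which is at most $1/2$. With probability $2/3$, Bob learns $|e|$ within $\eta m/9$. By Chebyshev's inequality, $|e|$ is within $\eta m/8$ of its mean with probability at least $0.96$. The two means differ by $\eta m/2$. Bob thus identifies either case with probability above $0.62$, and Claim 1 gives the bound. ■

**Construction.** Let $m=\lfloor N/(K(k+4))\rfloor$, $D=16Km$ and $G=4KD$. The indices range over $0\le i,j<m$, $0\le g,h\le k$ and $v\in\{0,1\}$. Alice inserts the *blockers*
$$\big(2D+2K(Ki+h)+g,\ \ 4KG(2i+a_i)+Gh+g+1\big)$$
and the *markers*
$$\big(8K(2j+a'_j)+2h+1,\ \ 4KG(2m+j)+2h\big).$$
Bob inserts the *probes*
$$\big(8K(2\pi(i)+(v\oplus z_i))+2h,\ \ 4KG(2i+v)+Gh\big).$$

There are $n=K(k+4)m$ points, and no value is repeated within a coordinate. All coordinates are $O(m^2)$ and hence below $\Delta$. Probes and markers have $x<D$, while blockers have $2D\le x<G/2$.

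We say that the probe group $(i,v)$ lies in *row* $2i+v$ and *column* $2\pi(i)+(v\oplus z_i)$. Each of the $2m$ rows and each of the $2m$ columns has exactly one probe group. The blockers with index $i$ lie in row $2i+a_i$, and the markers with index $j$ lie in column $2j+a'_j$. We now determine all marginal counts.

*Blockers.* The neighbors of a blocker are the other $k$ blockers with the same $(i,h)$. Both widths equal $\max\{g,k-g\}$. Thus $C^2_X=k$. Also, $C^2_Y$ equals $k+1$ if $g+1\le\max\{g,k-g\}$, and $k$ otherwise. The possible extra point is probe $h$ of the same row.

*Markers.* The neighbors of a marker are the other $k$ markers with the same $j$. Both widths equal $2\max\{h,k-h\}$, and $C^2_Y=k$. The count $C^2_X$ includes these $k$ markers and some probes of the same column. Every column has one probe group at the same offsets, so this count depends only on $h$.

*Probes with $v=a_i$.* The blockers with the same $(i,h)$ are at distances between $D$ and $G/2$, increasing in $g$. Every other point is farther than $G/2$. The neighbors are thus the blockers with $g=0,\dots,k-1$, and $C^2_Y=k$.

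Let $\xi=2D+2K(Ki+h)+k-1$. The $X$-slab has right end $\xi$. Its left end is negative, because the probe has $x<D$. It therefore contains exactly the points with $x\le\xi$. Their number is $3Km+K(Ki+h)+k$, whatever the inputs are.

*Probes with $v\ne a_i$.* This row has no blockers. The neighbors are the other $k$ probes of the group, so $C^2_Y=k$ and $\delta_X=2\max\{h,k-h\}$. If the column has no markers, then $C^2_X=k$. Otherwise $C^2_X=k+\zeta_h$, where $\zeta_h\ge1$ depends only on $h$ and $k$. The column has markers exactly if $a'_{\pi(i)}=1\oplus a_i\oplus z_i$, that is, if $e_i=1$.

Only the last group of terms depends on the inputs. We obtain $n\hat I_2=\lambda-\mu|e|$ with
$$\mu=\sum_{h=0}^k\big(\psi(k+\zeta_h)-\psi(k)\big)>0.$$
Claim 2 completes the proof. □

### A.3 Proof of Theorem 4.3

Use the communication problem of A.2 with $m=\lfloor N/(4K)\rfloor$. Call the $2m$ rows and $2m$ columns *slots*. Assign a word $\phi(u)\in\{0,1\}^{|X|}$ to each slot such that any four distinct slots have a coordinate where
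$$\phi(u_1)=\phi(u_2)\ne\phi(u_3)=\phi(u_4).$$
For random words, each coordinate has this property with probability $1/8$. A union bound shows that such words exist if $|X|\ge c\log N$.

Let $G=4K$. The players insert $4m$ clusters of $K$ points. Each cluster has a fixed $X$-part and its own base value in $Y$. The base values are distinct multiples of $8G$, agreed in advance.

* Alice *occupies* the rows $2i+a_i$ and the columns $2j+a'_j$. For each occupied slot $u$, she inserts a cluster with $X$-part $2G\phi(u)$ and $Y$-offsets $0,\dots,k$.
* For each $(i,v)$, Bob takes the row $u=2i+v$ and the column $u'=2\pi(i)+(v\oplus z_i)$. He inserts a cluster with $X$-part $G(\phi(u)+\phi(u'))$ and $Y$-offsets $0,\dots,k-1,3G/2$.

All nearest neighbors lie within clusters, and the counts $C^1_Y$ do not depend on the inputs. Alice's points have $r\le k$, and so $C^1_X=k$. Bob's points have $G<r<2G$.

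In $X$, Bob's cluster is at distance $G$ from Alice's clusters in $u$ and $u'$, if these exist. By the choice of $\phi$, it is at distance $2G$ from all other clusters. Its points thus have $C^1_X+1=K(1+o)$, where $o$ is the number of occupied slots among $u$ and $u'$.

For the two clusters with index $i$, the values of $o$ are $0$ and $2$ if $e_i=0$. They are both $1$ if $e_i=1$. Hence $n\hat I_1=\lambda-\mu|e|$ with
$$\mu=K\big(2\psi(2K)-\psi(K)-\psi(3K)\big).$$
This is positive because $\psi$ is strictly concave. Claim 2 applies. □

### A.4 Proof of Lemma 5.3

Fix a level. If $p$ is selected, then (R1) and Lemma 5.1(2) show that $P'$ contains $p$ and its $k$ nearest neighbors. In particular, no point is selected if $|P'|\le k$.

Otherwise, compute the cell and strip of each $p\in P'$ as if $P'$ were the data set. Accept $p$ if both are active. Every selected point is accepted, since its neighbors are in $P'$. Conversely, if $p$ is accepted, then (R1) and Lemma 5.1(3) show that its computed neighbors are the true ones. Its computed cell and strip are then correct, so $p$ is selected.

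For a selected $p$, rule (R2) keeps all witnesses with $U(q)<wM$. These are the only witnesses that can affect $E_p$.

Let $g$ be the smallest non-negative value of $U(q)-T\cdot(V(Q(p))\bmod R)$ over $q\in W(p)\cap P'$, or $\infty$ if there is none. For the values $t$ of this level, $E_p=1$ exactly if $t\le g$. The contribution of $p$ to $\sum_tZ_t/t$ at this level is therefore $1/(\alpha\sigma)$ times a difference of two harmonic numbers.

The neighbors and $g$ are found by binary search with orthogonal range counting. For this, we treat the lexicographic rank and $U$ as extra coordinates. Range trees answer these queries in time $\tilde O(1)$ after $\tilde O(|P'|)$ preprocessing. There are $O(b)$ levels, and $O(b)$ bits of numerical precision suffice. □

### A.5 Proof of Lemma 5.4

Write $Z_t=\sum_pZ_{t,p}$, where $Z_{t,p}=E_p/(\alpha\sigma)$ if $p$ is selected and $Z_{t,p}=0$ otherwise. Selection has probability $\alpha\sigma$ and is independent of $E_p$. Thus $\mathbb EZ_{t,p}=(1-u)^{|W(p)|}$, which gives the mean.

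**Claim 3.** *For every $q\in P$,*
$$\sum_{p\,:\,q\in W(p)}e^{-u|W(p)|/2}\le\frac{3\cdot2^d}u.$$

*Subproof.* Assign each such $p$ to one of the at most $2^d$ closed orthants around $q$ in the coordinates $J$. Order the points $p_1,p_2,\dots$ of one orthant by $\|p_i-q\|_J$. For $i\le h$, we have
$$\|p_i-p_h\|_J\le\|p_h-q\|_J\le\delta(p_h).$$
The slab of $p_h$ therefore contains $q,p_1,\dots,p_h$, and so $|W(p_h)|\ge h-1$. The orthant contributes at most $\sum_{h\ge0}e^{-uh/2}\le1+2/u\le3/u$. ■

We now sum the covariances over all ordered pairs $(p,p')$.

*Equal cells.* By Lemma 5.1(1), at most $kn$ pairs have $Q(p)=Q(p')$, including those with $p=p'$. Each has covariance at most $1/(\alpha\sigma)$. Their total is at most $kn/(\alpha\sigma)$.

For all other pairs, the two cells are activated independently. Hence
$$\operatorname{Cov}(Z_{t,p},Z_{t,p'})=\mathbf 1[S(p)=S(p')]\Big(\frac1\sigma-1\Big)\mathbb E[E_pE_{p'}]+\operatorname{Cov}(E_p,E_{p'}).\tag{3}$$

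*Shared strips.* The first term of (3) vanishes if $\sigma=1$. Otherwise $w=T/M<2u$, so $1/(\sigma u)<2/\rho$. For $c\ge0$ and $0<u\le1$, we have
$$(1-u)^c\le\frac1{1+uc}\le\frac1{u(c+1)}.$$
The sum of the first terms is therefore at most
$$\frac1\sigma\sum_p|S(p)\cap P|\,(1-u)^{|W(p)|}\le\frac{\kappa n}{\sigma u}\le\frac{2\kappa n}\rho.$$

*Shared witnesses.* Write $W=W(p)$ and $W'=W(p')$. Since the cells differ, the two test intervals coincide with probability $1/R$ and are disjoint otherwise. If they are disjoint, the conditional mean of $E_pE_{p'}$ is
$$(1-u)^{|W\triangle W'|}(1-2u)^{|W\cap W'|}\le(1-u)^{|W|+|W'|}.$$
If they coincide, it is $(1-u)^{|W\cup W'|}$. It follows that
$$\operatorname{Cov}(E_p,E_{p'})\le\frac{(1-u)^{|W\cup W'|}}R\Big(1-(1-u)^{|W\cap W'|}\Big)\le\frac uR\,|W\cap W'|\,e^{-u(|W|+|W'|)/2}.$$
By Claim 3, the sum of these terms is at most
$$\frac uR\sum_{q\in P}\Big(\sum_{p\,:\,q\in W(p)}e^{-u|W(p)|/2}\Big)^2\le\frac{9\cdot4^dn}{uR}.$$
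Finally, $uR=tw/T>\rho/2$. Adding the three contributions proves the lemma. □

### A.6 Proof of Theorem 5.5

We first assume fully independent hash values.

*Bias.* The integrand of (1) equals $\sum_{h<c}(1-u)^h$. It is non-increasing and has values in $[0,c]$. Its Riemann sum
$$\sum_{t=1}^M\frac{1-(1-t/M)^c}t$$
is therefore within $c/M$ of $H_c$. By Lemma 5.4, $|\mathbb E\hat L_J-L_J|\le n/M\le\varepsilon/10$.

*Variance.* The triangle inequality for standard deviations gives
$$\operatorname{Var}\hat L_J\le\frac{H_M^2}{n^2}\max_t\operatorname{Var}Z_t.$$
In coupled mode $\alpha\sigma=\rho$, so this is $O(\bar\kappa\log^2M/(\rho n))$. In independent mode $\alpha\sigma\ge\rho^2$ and $\kappa\le2$, so it is $O(\log^2M/(\rho^2n))$. For a large constant $c_1=c_1(k,d)$, let $\rho$ be the least power of two that is at least
$$\frac{c_1\bar\kappa\ln^2M}{\varepsilon^2\nu}\quad\text{(coupled mode)},\qquad\frac{c_1\ln M}{\varepsilon\sqrt\nu}\quad\text{(independent mode)}.$$
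Then $\rho\ge1/M$. If $\rho<1$, the variance is at most $\varepsilon^2/100$, and so $\mathbb E(\hat L_J-L_J)^2\le0.02\,\varepsilon^2$. If $\rho\ge1$, the copy keeps all points, and $\nu$ is within the claimed space bound.

*Limited independence.* A *rectangle* is an event that restricts each hash value to some set, separately from the others. Even et al. [22] prove that the probability of any rectangle under $\tau$-wise independence differs from its probability under full independence by at most $2^{-\Omega(\tau)}$. This bound does not depend on the number of variables.

Split each term of $Z_t$ according to the value of $V(Q(p))\bmod R$. This writes $\hat L_J-L_J$ as a linear combination of rectangle indicators, with total absolute weight $M^{O(1)}$. An intersection of two rectangles is a rectangle, so the same holds for $(\hat L_J-L_J)^2$. Since $\varepsilon\ge1/M$, some $\tau=O(\log M)$ changes its expectation by at most $0.01\,\varepsilon^2$.

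We generate all hash values with one random polynomial of degree less than $\tau$ over a binary field with $O(b)$-bit elements. This takes $\tilde O(1)$ space and evaluation time, because $\log M=O(b)$. Equation (2) uses only pairwise independence and remains valid.

*Conclusion.* By Markov's inequality, $|\hat L_J-L_J|>0.9\,\varepsilon$ has probability below $0.04$. Let the table capacity be the smaller of $\nu$ and 100 times the bound (2) for $n=\nu$. It is exceeded with probability at most $0.01$, and recovery otherwise fails with probability at most $0.01$. Lemma 5.3 adds an error of at most $\varepsilon/10$.

The capacity is $\tilde O(\min\{\nu,\rho\nu\})$. Summing over the $O(b)$ copies gives the stated space. The query time follows from Lemma 5.3. An update evaluates $\tilde O(1)$ hash values and changes $\tilde O(1)$ buckets. □
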